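# Distributional Information Without Losing Linearity: Compact linear programs for CVaR under independent data and for inventory control under log-concave demand

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust linear optimization usually stays linear by reducing the distributions of the data to a single budget parameter. We show that a small linear program can use much more of them. For a constraint with $n$ independent integrable coefficients and a violation probability $\epsilon\le 1/2$, we give an explicit linear robust counterpart whose safety margin is within a factor $1+\delta$ of the conditional value-at-risk (CVaR) margin at every solution. Its size is $O(n\delta^{-3}\log^6(n/(\delta\epsilon)))$, and it needs no symmetry, boundedness or sampling. We then consider single-item inventory control with independent log-concave demands, bounded storage, and orders that adapt to past demand within contracted limits. For this problem we represent the actual probability of a service failure over the whole horizon, under the best ordering policy, to relative accuracy $\delta$. The linear program has size polynomial in the horizon, $1/\delta$, $\log(1/\epsilon)$ and the logarithm of a scale parameter.**

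***Index Terms*— Robust optimization, Extended formulations, Conditional value-at-risk, Dynamic chance constraints, Inventory control.**

## I. Introduction

A linear programming (LP) formulation can be dualized, combined with integer variables, and embedded in a larger model. When the data are uncertain, one would like to protect the solution and keep these advantages. Soyster [2] does so by guarding against every realization. Bertsimas and Sim [3] guard against $\Gamma$ deviations per row, which costs less and still yields an LP.

Paschalidis and Kang [1] ask what is gained when the distributions of the data are known. They select $\Gamma$ using Chernoff bounds and report large savings, both for general LPs and for an inventory problem with *Quality of Service (QoS)* constraints. In their formulation, however, the distributions enter only through $\Gamma$. It is natural to ask how much distributional information an LP of reasonable size can use.

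Later work sharpens the probability bounds for given uncertainty sets [4] or moves to nonlinear formulations. Nemirovski and Shapiro [5] impose the Chernoff bound as a convex constraint. Bertsimas et al. [6] derive a conic constraint from a weighted central limit theorem, with an asymptotic guarantee.

The benchmark for safe convex approximations is the *conditional value-at-risk (CVaR)* [7]. It is the least conservative member of the family studied in [5]. It is also the smallest law-invariant convex risk measure that dominates the quantile for all bounded risks on an atomless space [8]. Its exact evaluation is #P-hard, even for independent two-point data [9]. LPs obtained by plain sampling or by zonoid approximation [10] grow polynomially in $1/\epsilon$, where $\epsilon$ is the permitted violation probability.

Approximation schemes are known that evaluate small tail probabilities of a *given* sum [11], [12] or solve a *given* scalar dynamic program [13]. They can serve as oracles for an optimization algorithm, but they do not provide constraints that are linear in the decisions.

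We prove two results, which to our knowledge are new.

1. For independent integrable coefficients, the CVaR margin has an explicit $(1+\delta)$-approximate LP formulation. Its size is nearly linear in the number of coefficients, polynomial in $1/\delta$, and polylogarithmic in $1/\epsilon$ (Theorem II.2). This result concerns CVaR. The chance constraint itself need not be convex.
2. For a single item with independent log-concave demands and bounded storage, the joint QoS constraint over all periods has a polynomial-size LP formulation, with relative error $\delta$ in the true probability (Theorem III.4). The size is again polylogarithmic in $1/\epsilon$, and orders may depend arbitrarily on past demand within chosen limits. Earlier treatments of such constraints use sampling with fixed orders [14] or discretized decision rules [15].

Both constructions fix a geometric grid of *slopes* of a convex function and leave the points where it is evaluated as LP variables. After a slight inflation, every choice of points gives a valid upper bound, and the best choice gives a nearly exact one.

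Several ingredients are borrowed. Geometric probability grids appear in [11], [12] and, for interpolating CVaR, in [17]. Our binary tree resembles the one used for the Lorentz cone in [18]. Section III uses Prékopa's theorem [16], path formulations of dynamic programs [19], and the path form of Hunter's inequality [20].

Section II treats general LPs, Section III treats inventory control, and Section IV concludes. The *size* of a linear system is its total number of variables, inequalities and nonzero coefficients. Throughout, $0<\epsilon\le 1/2$, $0<\delta\le1$ and $t_+=\max\{t,0\}$. Auxiliary notation is local to each section.

## II. Robust Linear Optimization

### A. Data Uncertainty and Robust Problem

Consider an LP with uncertain constraints $\mathbf{Ax}\le\mathbf b$. As in [1], each row is protected separately. We therefore fix a row $\mathbf a'\mathbf x\le b$ and write $a_j=\overline a_j+\eta_j$.

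**Assumption A** *The random variables $\eta_1,\dots,\eta_n$ are independent and integrable, with mean zero.*

Let $S(\mathbf x)=\sum_j\eta_jx_j$ and $C(\mathbf x)=b-\overline{\mathbf a}'\mathbf x$. The row is violated when $S(\mathbf x)>C(\mathbf x)$.

The *Lorenz curve* of an integrable mean-zero random variable $Y$ is
$$L_Y(p)=\max\{E[\zeta Y]:0\le\zeta\le1,\ E\zeta=p\},\qquad 0\le p\le1. \tag{1}$$
We use the following standard facts [7], [21]. The curve is continuous and concave, vanishes at $0$ and $1$, and satisfies $L_{-Y}(p)=L_Y(1-p)$. Moreover,
$$L_Y(p)=\inf_s\{E(s+Y)_+-ps\},\qquad E(s+Y)_+=\max_{0\le p\le1}\{ps+L_Y(p)\}. \tag{2}$$
The infimum is $-\infty$ for $p\notin[0,1]$. Taking $s=0$ in the second identity gives $\max L_Y=E|Y|/2$. Concavity and nonnegativity give
$$L_Y(p')\le\max\Big\{\frac{p'}p,\frac{1-p'}{1-p}\Big\}L_Y(p),\qquad 0<p<1,\quad 0\le p'\le1. \tag{3}$$
Finally, $\mathrm{CVaR}_\epsilon(Y)=L_Y(\epsilon)/\epsilon$ satisfies $P[Y>\mathrm{CVaR}_\epsilon(Y)]\le\epsilon$.

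Add zero coefficients so that $n=2^H$, and set
$$\gamma=\frac{\delta}{8(H+1)},\qquad \tau=\gamma\epsilon\,9^{-H}.$$
Let $0=p_0<\dots<p_K=1$ consist of $0$, $1/2$, the numbers $\tau(1+\gamma)^i<1/2$ for integers $i\ge0$, and the reflections of all these about $1/2$. Then $p_1=\tau$, and
$$\frac{p_{k+1}}{p_k}\le1+\gamma,\qquad\frac{1-p_k}{1-p_{k+1}}\le1+\gamma,\qquad 1\le k\le K-2. \tag{4}$$
Put $\pi_k=p_k-p_{k-1}$. Let $q_k=p_k$, except that $q_0=p_1$ and $q_K=p_{K-1}$.

For $\mathbf r=(r_0,\dots,r_K)$, let $r(\cdot)$ be the piecewise linear interpolant of the points $(p_k,r_k)$. Its slopes $z_k(\mathbf r)=(r_k-r_{k-1})/\pi_k$ are linear in $\mathbf r$. Let $Z_{\mathbf r}$ take the value $z_k(\mathbf r)$ with probability $\pi_k$, and define
$$\Phi_{\mathbf r}(s)=r_0+E(s+Z_{\mathbf r})_+ .$$

**Lemma II.1**

*(a) $\Phi_{\mathbf r}(s)\ge\max_k\{p_ks+r_k\}$, with equality if $r(\cdot)$ is concave.*

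*(b) If $r_k\ge(1+\gamma)L_Y(q_k)$ for all $k$, then $r(\cdot)\ge L_Y$ on $[0,1]$ and $\Phi_{\mathbf r}(s)\ge E(s+Y)_+$ for all $s$.*

*Proof:* We have $p_ks+r_k=r_0+\sum_{i\le k}\pi_i(s+z_i)\le\Phi_{\mathbf r}(s)$. If the slopes are nonincreasing, the positive terms $s+z_i$ form an initial segment, so equality holds for some $k$. This proves (a).

For (b), let $p\in[p_k,p_{k+1}]$. We claim that
$$L_Y(p)\le(1+\gamma)\min\{L_Y(q_k),L_Y(q_{k+1})\}.$$
For interior cells this follows from (3) and (4). For the two end cells it follows from (3) and $1/(1-\tau)\le1+\gamma$. Hence $L_Y(p)\le r(p)$. The last assertion follows from (a) and (2). ∎

Take a complete binary tree with leaves $1,\dots,n$ and root $o$. Each node $v$ carries a vector of variables $\mathbf r^v\in\mathbb R^{K+1}$. At leaf $j$ we impose, for $k=0,\dots,K$,
$$r^j_k\ge(1+\gamma)L_{\eta_j}(q_k)\,x_j,\qquad r^j_k\ge-(1+\gamma)L_{\eta_j}(1-q_k)\,x_j. \tag{5}$$
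At a node $v$ with children $u$ and $w$ we impose, for $k=0,\dots,K$,
$$\begin{aligned}
&r^v_k\ge(1+\gamma)\Big[r^u_0+r^w_0+\sum_{i,l=1}^K\pi_i\pi_l\,y^v_{kil}-q_ks^v_k\Big],\\
&y^v_{kil}\ge s^v_k+z_i(\mathbf r^u)+z_l(\mathbf r^w),\qquad y^v_{kil}\ge0,\qquad i,l=1,\dots,K,
\end{aligned} \tag{6}$$
where $s^v_k$ and $y^v_{kil}$ are new variables. The *robust problem* replaces the uncertain row by (5), (6) and
$$\overline{\mathbf a}'\mathbf x+r^o(\epsilon)/\epsilon\le b. \tag{7}$$

All these constraints are linear, and the distributions enter only through the constants in (5). For rational $\epsilon,\delta$ and distributions given by finite rational tables, the system can be written down in time polynomial in the input length and $1/\delta$.

### B. Bounds on the Safety Margin and the Violation Probability

**Theorem II.2** *Under Assumption A, the system (5)–(6) has size $O(n\delta^{-3}\log^6(n/(\delta\epsilon)))$, and the following hold for every $\mathbf x\in\mathbb R^n$.*

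*(a) Every solution satisfies $r^o(p)\ge L_{S(\mathbf x)}(p)$ for all $p\in[0,1]$.*

*(b) Some solution satisfies $r^o(p)\le(1+\delta)L_{S(\mathbf x)}(p)$ for all $p\in[\epsilon,1-\epsilon]$.*

*Proof:* The size is $O(nK^3)$, and
$$K=O(\gamma^{-1}\log(1/\tau))=O\big(\delta^{-1}\log^2(n/(\delta\epsilon))\big).$$

Fix $\mathbf x$. Let $S_v$ be the sum of $\eta_jx_j$ over the leaves below $v$. Write $L_v$, $Z_v$ and $\Phi_v$ for $L_{S_v}$, $Z_{\mathbf r^v}$ and $\Phi_{\mathbf r^v}$. Take the $Z_v$ to be independent of each other and of the data. For a node $v$ with children $u,w$, put
$$B_v(s)=r_0^u+r_0^w+E(s+Z_u+Z_w)_+ .$$
Eliminating the variables $s$ and $y$ from (6) leaves exactly
$$r^v_k\ge(1+\gamma)\min_s\{B_v(s)-q_ks\},\qquad k=0,\dots,K. \tag{8}$$
The minimum is attained because $0<q_k<1$.

(a) We show by induction that $r^v_k\ge(1+\gamma)L_v(q_k)$ for all $v$ and $k$. At a leaf, this is equivalent to (5). At an internal node, conditioning and applying Lemma II.1(b) to each child gives
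$$E(s+S_u+S_w)_+\le r_0^u+E(s+Z_u+S_w)_+\le B_v(s).$$
Now (2) and (8) complete the induction. Lemma II.1(b) at the root proves (a).

(b) Put $\mu=E|S_o|$. Independence and Jensen's inequality give $E|S_v|\le\mu$ for every $v$. For $0\le h\le H$, let
$$\lambda_h=(1+\gamma)^{h+1}\le2,\qquad \tau_h=9^h\tau\le1 .$$
For a node $v$ of height $h$, with leaves at height $0$, define
$$\overline r_v(p)=\lambda_h\max\{L_v(p'):p'\in[0,1],\ |p'-p|\le\tau_h\}+\tau_h\mu .$$
This function is nonnegative and concave. We set $r^v_k=\overline r_v(p_k)$ and verify feasibility.

Since $|q_k-p_k|\le\tau$, the leaf constraints hold. At any node of height $h$, Lemma II.1(a) and (2) give
$$\Phi_v(s)\le E(s+\lambda_hS_v)_++\tau_h(|s|+\mu). \tag{9}$$
As $EZ_v=r^v_K-r^v_0$, it follows that
$$E|Z_v|=2\Phi_v(0)-r^v_0-r^v_K\le\lambda_h\mu+2\tau_h\mu\le4\mu .$$

Now let $v$ have height $h+1$ and children $u,w$. Applying (9) first to $u$ and then to $w$, we obtain
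$$\begin{aligned}
B_v(s)&=r_0^w+E\Phi_u(s+Z_w)\\
&\le E\Phi_w(s+\lambda_hS_u)+\tau_h(|s|+5\mu)\\
&\le E(s+\lambda_hS_v)_++2\tau_h|s|+8\tau_h\mu .
\end{aligned}$$
Write $2\tau_h|s|-q_ks=\max_{|p'-q_k|\le2\tau_h}(-p's)$. The expression $E(s+\lambda_hS_v)_+-p's$ is convex in $s$ and linear in $p'$, and $p'$ ranges over a compact interval. The minimax theorem and (2) therefore give
$$\min_s\{B_v(s)-q_ks\}\le\lambda_h\max\{L_v(p'):p'\in[0,1],\ |p'-q_k|\le2\tau_h\}+8\tau_h\mu .$$
Multiply by $1+\gamma$. Since $2\tau_h+\tau\le\tau_{h+1}$ and $8(1+\gamma)\tau_h\le\tau_{h+1}$, the result is at most $\overline r_v(p_k)$. Thus (8) holds.

It remains to bound the root. Let $p\in[\epsilon,1-\epsilon]$, and recall that $\tau_H=\gamma\epsilon$. By (3), $L_o(p')\le(1+\gamma)L_o(p)$ whenever $|p'-p|\le\tau_H$. Also by (3), $\mu/2=\max L_o\le L_o(p)/\epsilon$. A concave function dominates its interpolant, so
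$$r^o(p)\le\overline r_o(p)\le\big[(1+\gamma)^{H+2}+2\gamma\big]L_o(p)\le\big[e^{\delta/4}+\delta/4\big]L_o(p)\le(1+\delta)L_o(p).\qquad∎$$

The least feasible margin $r^o(\epsilon)/\epsilon$ therefore lies between $\mathrm{CVaR}_\epsilon(S(\mathbf x))$ and $(1+\delta)\mathrm{CVaR}_\epsilon(S(\mathbf x))$. The system is homogeneous, so this margin is the support function of a polytope. Hence (7) is an ordinary robust constraint with a polyhedral uncertainty set.

**Corollary II.3** *Under Assumption A, every $\mathbf x$ that is feasible for (5)–(7) satisfies $P[\mathbf a'\mathbf x>b]\le\epsilon$. Conversely, put $t=C(\mathbf x)/(1+\delta)$. Then $\mathbf x$ is feasible in each of the following cases:*

*(a) $\mathrm{CVaR}_\epsilon(S(\mathbf x))\le t$;*

*(b) $e^{-\theta t}Ee^{\theta S(\mathbf x)}\le\epsilon$ for some $\theta>0$;*

*(c) the $\eta_j$ are log-concave and $P[S(\mathbf x)>t]\le\epsilon/e$.*

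*Proof:* The first assertion and case (a) follow from Theorem II.2. We reduce the other cases to (a).

In case (b), for any $\zeta$ in (1) with $E\zeta=\epsilon$, Jensen's inequality gives
$$\exp(\theta E[\zeta S]/\epsilon)\le E[\zeta e^{\theta S}]/\epsilon\le e^{\theta t}.$$

In case (c) we may assume $S\not\equiv0$. Conditioned on its upper tail of probability $\epsilon$, the variable $S$ is log-concave with mean $\mathrm{CVaR}_\epsilon(S)$. A log-concave variable is at least its mean with probability at least $1/e$ [22, Lemma 5.4], and its density is positive near its mean. Hence $t<\mathrm{CVaR}_\epsilon(S)$ would imply $P[S>t]>\epsilon/e$. ∎

The expression in (b) is the solution-dependent bound of [1], which is the strongest bound in that paper. Up to the factor $1+\delta$ in the slack, one LP thus admits every solution that this bound can certify, without a search over $\Gamma$.

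### C. Examples and Limits

*Gain over a budget.* Let the $\eta_j$ be uniform on $[-1,1]$, and fix $\epsilon<1/2$. A budget that is safe for all $\mathbf x$ has $\Gamma=\Omega(\sqrt n)$, by the central limit theorem at the all-ones vector. At a 0–1 vector with $\lceil\Gamma\rceil$ ones, the budget margin is $\Gamma$. By the Cauchy–Schwarz inequality, our margin is at most $(1+\delta)\sqrt{\lceil\Gamma\rceil/(3\epsilon)}$. The ratio is $\Omega(n^{1/4})$.

*Gain over the Chernoff bound.* Let $S$ equal $1$ and $-1$ with probability $p<\epsilon$ each, and $0$ otherwise. Our margin is at most $(1+\delta)p/\epsilon$. The Chernoff margin is $\inf_{\theta>0}\theta^{-1}\log(Ee^{\theta S}/\epsilon)$. Using $Ee^{\theta S}\ge\max\{1,pe^\theta\}$ and splitting at $\theta=2\log(1/p)$ shows that it is at least $\log(1/\epsilon)/(2\log(1/p))$. The ratio is unbounded as $p\to0$.

*Dependence on $\delta$.* A rational LP with our guarantee cannot be constructed in time polynomial in $n$ and $\log(1/\delta)$, unless #P has polynomial-time algorithms (compare [9]). For independent random signs and integer $\mathbf x$, the value $\mathrm{CVaR}_{1/2}(S)=E|S|$ is a multiple of $2^{-n}$. Any $\delta<2^{-n}/\|\mathbf x\|_1$ determines it exactly. With one more independent sign $\sigma$, we have $E|S+\sigma|-E|S|=P[S=0]$, which counts the solutions of a partition problem.

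*Dependence on independence.* Pairwise independence does not suffice. Take independent signs $\sigma_1,\dots,\sigma_m$, and let $\eta_{ij}=\sigma_i\sigma_j$ for $i<j$. With $\epsilon=2^{-m}$, the CVaR margin is $\max_\sigma\sum x_{ij}\sigma_i\sigma_j$. A formulation with $\delta=1/2$ dualizes to an LP relaxation of MAX-CUT with gap at most $3/2$. For large $m$, such relaxations have size at least $2^{m^c}$ for a constant $c>0$ [23].

## III. An Inventory Control Problem with a Joint QoS Constraint

Consider one item over $N$ periods with zero lead time. The inventory evolves as $x_{k+1}=x_k+u_k-w_k$, where $u_k$ is the order and $w_k$ is the demand.

**Assumption B** *The demands are independent, and $w_k$ has a log-concave density $f_k\le\rho$.*

Before the first period we choose a *plan* $\mathbf d=(x_1,\underline{\mathbf u},\overline{\mathbf u},\mathbf C)$. It specifies the initial stock, order limits $\underline u_k\le\overline u_k$, and storage capacities $0\le C_k\le D$, where $D>0$ is given. Order limits of this kind model flexible supply contracts; see [24] for a related robust model.

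A *policy* selects $u_k\in[\underline u_k,\overline u_k]$ as a measurable function of $w_1,\dots,w_{k-1}$. The risk of a plan is
$$R(\mathbf d)=\inf_{\text{policies}}P\big[x_{k+1}\notin[0,C_k]\text{ for some }k=1,\dots,N\big].$$
We wish to minimize a linear function of $\mathbf d$ subject to $R(\mathbf d)\le\epsilon$.

Fixed orders, as in [1], correspond to $\underline{\mathbf u}=\overline{\mathbf u}$ with nonbinding capacities. The guarantees in [1] apply to one period at a time, whereas $R$ concerns the entire horizon.

### A. Robust Inventory Control Problem

We use Prékopa's theorem [16]: if $G(\mathbf y,w)$ is jointly log-concave, then $\int G(\mathbf y,w)\,dw$ is log-concave in $\mathbf y$. We first record a standard dynamic programming fact.

**Proposition III.1** *Let Assumption B hold, and let $\beta_k:\mathbb R\to[0,1]$ be integrable and log-concave. Put $h_{N+1}=1$ and*
$$g_k(y)=\int(\beta_kh_{k+1})(y-w)f_k(w)\,dw,\qquad h_k(s)=\max_{\underline u_k\le u\le\overline u_k}g_k(s+u). \tag{10}$$
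*These functions are log-concave, and $h_1(x_1)$ is the maximum of $E\prod_k\beta_k(x_{k+1})$ over all policies. A base-stock policy, clipped to the order limits, attains this maximum.*

*Proof:* Products, convolution and partial maximization preserve log-concavity. The function $g_k$ is a convolution of square-integrable functions, so it is continuous and vanishes at infinity. It therefore has a maximizer $y_k$. By unimodality, the projection of $y_k-s$ onto $[\underline u_k,\overline u_k]$ attains the maximum in (10). Backward induction completes the proof. ∎

Set
$$\gamma=\frac{\delta}{10N},\qquad\tau=\gamma\epsilon,\qquad\sigma=\frac\tau\rho,\qquad\Lambda=\frac{\log(1/\tau)}\sigma,$$
and define the penalties
$$b_k(s)=\Lambda\max\{0,\ \sigma-s,\ s-C_k+\sigma\}.$$
The penalty $b_k$ vanishes on $[\sigma,C_k-\sigma]$, and $e^{-b_k}\le\tau$ outside $[0,C_k]$. Also, $b_k(s)\ge\Lambda\operatorname{dist}(s,[0,D])$.

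Let $\theta_0=0$ and $\theta_1=\min\{\tau/D,\gamma\Lambda/3\}$. Put $\theta_{\pm i}=\pm\theta_1(1+\gamma)^{i-1}$ for $1\le i\le J$, where $J$ is the first index with $\theta_J\ge N\Lambda$. From now on $i$ ranges over $-J,\dots,J$, and $M=2J+1$.

The next lemma bounds a convex function from above by lines with these fixed slopes, drawn through arbitrary points of its epigraph.

**Lemma III.2** *Let $U:\mathbb R\to\mathbb R$ be convex and $N\Lambda$-Lipschitz, with $U(s)\ge\Lambda\operatorname{dist}(s,[0,D])$. For any points $s_i$ and any $\ell_i\ge U(s_i)$,*
$$U(s)\le(1+\gamma)\Big[\tau+\max_i\{\ell_i+\theta_i(s-s_i)\}\Big],\qquad s\in\mathbb R .$$

*Proof:* Let $g$ be a subgradient of $U$ at $s$. Then $0\le U(s)\le\ell_i+g(s-s_i)$ for all $i$.

If $|g|\ge\theta_1$, write $g=\kappa\theta_i$ with $1\le\kappa\le1+\gamma$. Since $\ell_i\ge0$, we get $0\le U(s)\le\kappa[\ell_i+\theta_i(s-s_i)]$, which suffices.

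If $|g|<\theta_1$, use $|s-s_0|\le D+(U(s)+\ell_0)/\Lambda$ to obtain
$$U(s)\le\ell_0+\tau+\tfrac\gamma3\big(U(s)+\ell_0\big).$$
Since $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$, this gives $U(s)\le(1+\gamma)(\ell_0+\tau)$. ∎

We next linearize the integral in (10). Put $\vartheta_i=(1+\gamma)\theta_i$. For $\mathbf t\in\mathbb R^M$, define
$$\phi_k(\mathbf t)=1-\int\exp\Big(-\max_i(t_i-\vartheta_iw)_+\Big)f_k(w)\,dw .$$

**Lemma III.3** *Under Assumption B, there is a polyhedron $\mathcal P_k\subset\mathbb R^M\times\mathbb R$, given as the projection of a linear system of size $O(M^4\gamma^{-4}\log(1/\tau))$, with the following properties.*

*(a) If $(\mathbf t,\omega)\in\mathcal P_k$, then $\phi_k(\mathbf t)\le1-e^{-\omega}$, and $(\mathbf t,\omega')\in\mathcal P_k$ for all $\omega'\ge\omega$.*

*(b) If $(1+\gamma)^2(\phi_k(\mathbf t)+\tau)<1$, then $(\mathbf t,\omega)\in\mathcal P_k$ for some $\omega$ with $1-e^{-\omega}\le(1+\gamma)^2(\phi_k(\mathbf t)+\tau)$.*

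*Proof:* Drop the index $k$. Define
$$a_i(w;t)=1-e^{-(t-\vartheta_iw)_+},\qquad I_i(t)=\int a_i(w;t)f(w)\,dw,$$
and put $a_{-J-1}=0$. Then $\phi(\mathbf t)=\int\max_ia_i(w;t_i)f(w)\,dw$. Each $I_i$ is continuous and nondecreasing, has limits $0$ and $1$, and increases strictly wherever it is positive. For any nonnegative sequence,
$$\max_ia_i\le\sum_i(a_i-a_{i-1})_+, \tag{11}$$
with equality when the sequence is unimodal.

*Construction.* Let $Q=\lceil4M/\gamma\rceil$, and let $\Psi$ be the set of integer powers of $1+\gamma$ in $[\tau,1)$. Fix $\psi\in\Psi$. Let $T_i$ consist of the $Q$ points at which $I_i$ equals $\psi/Q,2\psi/Q,\dots,\psi$. For $\mathbf t\in\prod_iT_i$, put
$$n_i=\Big\lceil\frac Q\psi\int\big(a_i(w;t_i)-a_{i-1}(w;t_{i-1})\big)_+f(w)\,dw\Big\rceil .$$
Call $\mathbf t$ *admissible for $\psi$* if $\sum_in_i\le Q$.

The integer $n_i$ depends only on $t_{i-1}$ and $t_i$. Admissible vectors are therefore the source–sink paths of a layered network whose nodes record $i$, $t_i$ and the partial sum $\sum_{j\le i}n_j\in\{0,\dots,Q\}$. This network has $O(MQ^3)$ arcs.

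Join the networks for all $\psi\in\Psi$ in parallel. A unit flow in an acyclic network is a convex combination of paths. Hence the convex hull of all points $(\mathbf t,-\log(1-\psi))$, with $\mathbf t$ admissible for $\psi$, is a linear image of the unit flow polytope. Let $\mathcal P$ be this hull, enlarged by allowing $\mathbf t$ to decrease and $\omega$ to increase. Its description has size $O(|\Psi|MQ^3)$, as claimed.

(a) By Prékopa's theorem, $-\log(1-\phi(\mathbf t))$ is convex. It is also nondecreasing in $\mathbf t$. By (11), a vector admissible for $\psi$ has $\phi(\mathbf t)\le\psi$. The epigraph of $-\log(1-\phi)$ thus contains the generating points, and hence all of $\mathcal P$.

(b) Choose $\psi\in\Psi$ with
$$(1+\gamma)(\phi(\mathbf t)+\tau)\le\psi<(1+\gamma)^2(\phi(\mathbf t)+\tau).$$
Raise each line until it supports the upper envelope, by setting
$$\overline t_i=\inf_w\Big\{\max_j(t_j-\vartheta_jw)+\vartheta_iw\Big\}\ge t_i .$$
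The envelope is unchanged, so $\phi(\overline{\mathbf t})=\phi(\mathbf t)$. The numbers $\overline t_i$ are values of a concave function of $\vartheta_i$. For every $w$, the sequence $a_i(w;\overline t_i)$ is therefore unimodal, and (11) is an equality for it.

Since $I_i(\overline t_i)\le\phi(\mathbf t)\le\psi$, there is $t_i'\in T_i$ with $t_i'\ge\overline t_i$ and $I_i(t_i')-I_i(\overline t_i)\le\psi/Q$. Passing from $\overline{\mathbf t}$ to $\mathbf t'$ increases each of the $M$ integrals that define the $n_i$ by at most $\psi/Q$. The ceilings add at most $M$ in total. Consequently, for $\mathbf t'$,
$$\sum_in_i\le\frac{Q\phi(\mathbf t)}\psi+2M\le\frac Q{1+\gamma}+\frac{\gamma Q}2\le Q .$$
Thus $\mathbf t'$ is admissible for $\psi$. As $\mathbf t\le\mathbf t'$, we have $(\mathbf t,-\log(1-\psi))\in\mathcal P$. ∎

We can now state the formulation. Introduce variables $s_{ki},\ell_{ki},\omega_{ki}$ for $k=1,\dots,N$ and all $i$. For $k\le N$, let $\mathcal S_k(s,\omega)$ denote the linear system
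$$\underline u_k\le u\le\overline u_k,\qquad t_i=(1+\gamma)\big[\tau+\ell_{ki}+\theta_i(s+u-s_{ki})\big]\ \ \forall i,\qquad(\mathbf t,\omega)\in\mathcal P_k .$$
Every occurrence of this system has its own copies of $u$, $\mathbf t$ and the flow variables. Let $\mathcal S_{N+1}(s,\omega)$ denote the inequality $\omega\ge0$.

The *robust inventory control problem* consists of the bounds defining a plan, together with
$$\begin{aligned}
&\ell_{ki}\ge b_k(s_{ki})+\omega_{ki},\qquad\mathcal S_{k+1}(s_{ki},\omega_{ki}),\qquad\forall k,i,\\
&\mathcal S_1\big(x_1,-\log(1-\epsilon+\tau)\big).
\end{aligned} \tag{12}$$
Each constraint involving $b_k$ amounts to three linear inequalities. Thus (12) is jointly linear in the plan and the auxiliary variables.

### B. Bounds on the Joint QoS Violation Probability

**Theorem III.4** *Under Assumption B, the system (12) has size*
$$O\Big(N^{10}\delta^{-9}\log^6\frac{N(1+\rho D)}{\delta\epsilon}\Big),$$
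*and the following hold for every plan $\mathbf d$.*

*(a) If $\mathbf d$ extends to a solution of (12), then $R(\mathbf d)\le\epsilon$.*

*(b) If $R(\mathbf d)\le(1-\delta)\epsilon$, then $\mathbf d$ extends to a solution of (12).*

*Proof:* The system contains $O(NM)$ copies of the formulations in Lemma III.3, and
$$M=O\Big(\gamma^{-1}\log\frac{N(1+\rho D)}{\delta\epsilon}\Big).$$
This gives the size. Define
$$V_k(s)=(1+\gamma)\Big[\tau+\max_i\{\ell_{ki}+\theta_i(s-s_{ki})\}\Big].$$
For the variables $u$ and $\mathbf t$ in $\mathcal S_k(s,\omega)$, we have
$$\phi_k(\mathbf t)=\int\big(1-e^{-V_k(s+u-w)_+}\big)f_k(w)\,dw. \tag{13}$$

(a) Apply Proposition III.1 with $\beta_k=e^{-b_k}$. Put $W_k=-\log h_k$ and $U_k=b_k+W_{k+1}$. These functions are finite, nonnegative and convex. Convolution with a density and maximization over $u$ both preserve a Lipschitz bound on the logarithm. By induction, $U_k$ is $(N-k+1)\Lambda$-Lipschitz, so Lemma III.2 applies to it.

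Fix a solution of (12). We show by backward induction that $\mathcal S_k(s,\omega)$ implies $\omega\ge W_k(s)$. This is clear for $k=N+1$. If it holds for $k+1$, then $\ell_{ki}\ge U_k(s_{ki})$, and Lemma III.2 gives $V_k\ge U_k$. Lemma III.3(a) and (13) now yield
$$e^{-\omega}\le\int e^{-U_k(s+u-w)}f_k(w)\,dw=g_k(s+u)\le h_k(s).$$

In particular, $h_1(x_1)\ge1-\epsilon+\tau$. The product $\prod_k\beta_k(x_{k+1})$ is at most $1$ on every trajectory, and at most $\tau$ on any trajectory that leaves some interval $[0,C_k]$. The policy of Proposition III.1 therefore succeeds with probability at least $1-\epsilon$.

(b) This time apply Proposition III.1 with $\beta_k$ equal to the indicator of $[\sigma,C_k-\sigma]$. Put $F_k=1-h_k$ and $G_k=1-\beta_kh_{k+1}$, so that
$$F_k(s)=\min_{\underline u_k\le u\le\overline u_k}\int G_k(s+u-w)f_k(w)\,dw. \tag{14}$$
Under any policy, the conditional density of $x_{k+1}$ given the past is at most $\rho$. Shrinking the $N$ intervals therefore adds at most $2N\rho\sigma$ to the failure probability, and
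$$F_1(x_1)\le(1-\delta)\epsilon+2N\tau .$$
Since $F_k\ge\inf G_k$ and $G_k\ge F_{k+1}$, we also have $\inf G_k\le F_1(x_1)$ for every $k$.

Let $A_m(z)=(1+\gamma)^{3m}(z+2m\tau)$. Our choice of parameters gives
$$A_N(F_1(x_1))\le e^{0.3\delta}(1-0.6\delta)\epsilon\le e^{-0.3\delta}\epsilon\le\epsilon-\tau. \tag{15}$$

We choose the variables backward in $k$. Once those of period $k$ are fixed, let $\widehat W_k(s)$ be the least $\omega$ for which $\mathcal S_k(s,\omega)$ is solvable, or $+\infty$ if there is none. This is a nonnegative polyhedral convex function. We maintain the inequality
$$1-e^{-\widehat W_k(s)}\le A_{N+1-k}(F_k(s)),\qquad s\in\mathbb R. \tag{16}$$
For $k=N+1$, both sides are zero.

Assume (16) for $k+1$, and put $m=N-k$. Let $\widehat U=b_k+\widehat W_{k+1}$ on $[0,D]$, and $\widehat U=+\infty$ elsewhere. Then
$$1-e^{-\widehat U}\le A_m(G_k). \tag{17}$$
Indeed, on $[\sigma,C_k-\sigma]$ this is the induction hypothesis, and elsewhere $G_k=1$.

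By (15), the right side of (17) is below $1$ at some point. Hence $\widehat U$ is lower semicontinuous with a nonempty compact domain. Choose
$$s_{ki}\in\arg\min_s\{\widehat U(s)-\theta_is\},\qquad\ell_{ki}=\widehat U(s_{ki}),\qquad\omega_{ki}=\widehat W_{k+1}(s_{ki}).$$
These values satisfy the period-$k$ constraints in the first line of (12).

Every line $\ell_{ki}+\theta_i(s-s_{ki})$ lies below $\widehat U$, so $(V_k)_+\le(1+\gamma)(\tau+\widehat U)$. The function $1-e^{-z}$ is concave and subadditive on $[0,\infty]$. Together with (17), this gives
$$1-e^{-(V_k)_+}\le(1+\gamma)\big(\tau+A_m(G_k)\big).$$
Given $s$, use a minimizing order in (14). As $A_m$ is affine, (13) gives
$$\phi_k(\mathbf t)\le(1+\gamma)\big(\tau+A_m(F_k(s))\big).$$
By Lemma III.3(b),
$$1-e^{-\widehat W_k(s)}\le(1+\gamma)^2(\phi_k(\mathbf t)+\tau)\le(1+\gamma)^3\big(A_m(F_k(s))+2\tau\big)\le A_{m+1}(F_k(s)).$$
If the hypothesis of that lemma fails, the first inequality holds trivially. This proves (16).

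Finally, (15) and (16) give $\widehat W_1(x_1)\le-\log(1-\epsilon+\tau)$, so the last constraint of (12) is solvable. ∎

Let $z(\epsilon)$ be the infimal cost subject to $R(\mathbf d)\le\epsilon$, and let $z_R$ be the optimal cost subject to (12). Theorem III.4 gives
$$z(\epsilon)\le z_R\le z((1-\delta)\epsilon).$$
The theorem compares feasible sets, so these bounds remain valid when further constraints on the plan or binary setup variables are added.

### C. Examples and Limits

Assumption B includes the uniform and triangular demands of [1], as well as normal, exponential and skewed triangular demands. It excludes the reverse-triangle distribution of [1].

Some restriction on the distributions is necessary. Let $w_1\in\{0,1\}$ and $w_2\in\{0,10\}$ be independent, each positive with probability $p=(1-\delta)\epsilon$. Take $x_1=0$ and ample storage. The fixed orders $(0,10)$ and $(1,0)$ each have risk $p$. Their midpoint has risk $2p-p^2$, which exceeds $\epsilon$ when $\delta\le1/4$. No convex set then satisfies both parts of Theorem III.4.

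The coefficients of (12) are defined through one-dimensional integrals of the densities. The size bound counts these coefficients and does not address their bit length. The objective must be a function of the plan, so the expected operating cost of an adaptive policy is not covered.

## IV. Conclusions

For independent integrable data, an LP only polylogarithmically larger than the budget formulation attains the CVaR margin to any fixed accuracy. Its size remains polynomial when the violation probability is exponentially small. For single-item inventory control with independent log-concave demands and bounded storage, a polynomial-size LP represents the true joint QoS constraint under the best adaptive policy, up to a relative error $\delta$ in the risk level.

The constants in Theorem II.2 and the exponents in Theorem III.4 are large, and we make no claim about practical running times. We have not determined whether the linear chance constraint itself, when it is convex, always has an LP approximation of size polynomial in $n$, $1/\delta$ and $\log(1/\epsilon)$ under independence. We also leave open the extension of Theorem III.4 to positive lead times, where the state is no longer scalar.
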